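\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}\def\Sp{\mathbb S}
\def\1{\mathbf 1}\def\A{\mathcal A}\def\X{\mathcal X}\def\W{\mathcal W}
\def\F{\mathcal F}\def\Ls{\mathcal L}\def\PR{\P_{\mathcal R}}
\def\La{\mathcal L_{\rm align}}\def\hLa{\widehat{\mathcal L}_{\rm align}}
\def\hL{\widehat{\mathcal L}}\def\hP{\widehat{\mathbb P}}
\def\Err{\mathrm{Err}}\def\NN{\mathcal{NN}}\def\EG{\mathcal E_{\mathcal G}}

\title{Optimal Few-Shot Transfer Rates for\\ Self-Supervised Distribution Matching}
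\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution Matching (DM) trains an encoder to align augmented views while
matching a reference law. Its existing classification guarantee decays at best
as $n^{-1/(2d+4)}$ for $n$ unlabelled observations in dimension $d$, and assumes
an identifiable transport plan and a reference that can be matched exactly. We
remove both assumptions and obtain the rate $1/n$, for any atomless spherical
reference and one labelled observation per class. The rate holds for the original
estimator with matching weight $1/n$, and for any small fixed weight when the
network size is selected by a penalty. The bound is linear in the domain shift.
In the few-shot regime it is minimax optimal among procedures that access
augmentations through sampled views. With a large fixed weight, the error of DM
can be of exact order $n^{-1/2}$.
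\end{abstract}

\section{INTRODUCTION}

Self-supervised pretraining is meant to let a classifier be fitted from very few
labels. A statistical account of it should say how the downstream error depends
on the amount of unlabelled data, on the number of labels, and on the difference
between the two populations.

\citet{dm} give such an account for \emph{Distribution Matching} (DM). Their
objective adds to the usual alignment loss a multiple $\lambda$ of the
Mallows--Wasserstein distance between the law of the representation and a
reference law. For the nearest-centroid rule built on the fitted encoder, their
Theorem~2 bounds the expected error by
\begin{equation}\label{eq:old}
(1-\sigma)+\widetilde{\mathcal O}\bigl(n^{-\min\{1/(2d+4),\,\alpha/2,\,\beta/2\}}\bigr)
+\mathcal O(m^{-1/2}).
\end{equation}
Here $n$ is the unlabelled sample size, $m$ is the smallest labelled class count,
and $1-\sigma$ is the mass that the augmentations fail to connect. The
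class-conditional laws shift by $\epsilon_1\lesssim n^{-\alpha}$ and the class
probabilities by $\epsilon_2\lesssim n^{-\beta}$. The theorem assumes that an
optimal transport plan nearly pairs classes with reference components. It also
needs one component per class, weighted by the true class probability, and an
encoder that matches the reference exactly.

We analyse the two terms of the objective separately. Alignment concentrates
each class near a point. Matching only has to keep these points apart, and this
needs accuracy of constant order. The remaining errors come from rare views that
lie far from the point of their class, and their mass can be as small as $1/n$.

\subsection{Contributions}

\begin{enumerate}[(a)]
\item \textbf{A fast end-to-end bound.} For $\lambda=1/n$,
Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
(1+C\mathrm e^{-cm})(1-\sigma)+C\Bigl(\epsilon_1+\frac1n\Bigr),\qquad m\geq1 .
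\end{equation}
For a small fixed $\lambda$ and a penalised choice of network size, the same
bound holds with $C\lambda(1-\sigma)$ added. The constant $C$ depends on $d$; the
exponent does not.
\item \textbf{Weaker assumptions.} Identifiability, exact matching and the
condition on $\epsilon_2$ are not used. The reference may have any number of
components and any weights. Even with the estimator and tuning of \citet{dm}
left unchanged, identifiability can be dropped and the exponent of $n$ in
\eqref{eq:old} at least doubled (Corollary~\ref{cor:same}).
\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} shows that \eqref{eq:new} is
optimal up to a constant when labels are scarce. It also shows that the
restriction on $\lambda$ is necessary: a large fixed weight slows DM to
$n^{-1/2}$.
\end{enumerate}

\subsection{Related work}

The $(\sigma,\delta)$ description of augmentations, and the reduction of
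classification to alignment and separation of centres, are due to \citet{huang}.
\citet{duan} and \citet{dm} developed this into end-to-end bounds whose exponents
shrink as $d$ grows. The flow-based variant of \citet{fbdm} has a population
bound of square-root type, again under transport identifiability and with one
component per class. Matching features to fixed targets goes back at least to
\citet{nat}.

Other analyses use expansion, spectral or manifold conditions
\citep{wei,haochen,wang}, and \citet{oberman} gives a fast transductive rate in
the number of labels. These concern different objectives. That labels have
exponential value once clusters are known is classical
\citep{castelli,rigollet}.

Our proofs borrow three ideas. Proposition~\ref{prop:gap} is a fixed-weight
analogue of the fact that an optimal quantiser uses all its points \citep{graf}.
Comparing a minimiser with a reflected copy is familiar from polarisation
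\citep{brock}, and the reflection we use is the Householder activation of
\citet{singla}. The passage through a sequence of levels follows the method of
\citet{degiorgi}.

\section{METHODOLOGY}

\subsection{Statistical setting}

We adopt the model of \citet{dm}, with the radius of the representation sphere
scaled to one. Let $\Sp$ be the unit sphere of $\R^{d^\star}$, $d^\star\geq2$.
Norms are Euclidean unless marked, and $\W$ is the first-order Wasserstein
distance. We observe $n$ i.i.d.\ unlabelled points from $\P_S$. Independently, we
observe $n_T$ i.i.d.\ pairs $(X_T,Y)$ from $\P_T$, with labels in
$\{1,\ldots,K\}$, $K\geq2$. The augmentation family $\A$ contains the identity,
has at most $M$ elements and carries the uniform law. Each observation is given
two independent views. Let $\X_0$ be the union of the supports of the source and
target inputs, and let $\X\subseteq[0,1]^d$ contain $A(\X_0)$ for every $A\in\A$.
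For $L\geq1$ and $0\leq\Delta\leq1/4$, encoders are taken from
\[
\F_\Delta=\bigl\{f:\X\to\R^{d^\star}:\ f\text{ is $L$-Lipschitz on }\X,\quad
\bigl|\norm{f(x)}-1\bigr|\leq\Delta\text{ on }\X\bigr\}.
\]

\subsection{Distribution Matching}

Let $\P_f$ be the law of $f(AX)$ for $X\sim\P_S$ and a random augmentation $A$.
Given a reference law $\PR$ on $\Sp$, the DM objective is
\[
\Ls(f)=\La(f)+\lambda\W(\P_f,\PR),\qquad
\La(f)=\E\norm{f(A_1X)-f(A_2X)}^2 .
\]
We allow a general $\PR$. The \emph{orthogonal mixture} of \citet{dm} has $K'$
components with weights $\alpha_k$. Component $k$ is the law of
$(\mathbf c_k+\epsilon\xi)/\norm{\mathbf c_k+\epsilon\xi}$, where the
$\mathbf c_k$ are orthonormal and $\xi$ is uniform on $\Sp$.

\subsection{Estimation}

Let $\hP_f$ be the empirical law of the $2n$ encoded source views, and
$\hP_{\mathcal R}$ that of $n$ independent reference draws. Let $\hLa(f)$ be the
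average squared distance between the two encoded views of an observation. The
empirical criterion is
\[
\hL(f)=\hLa(f)+\lambda\widehat\W(f),\qquad
\widehat\W(f)=\sup_{g\in\widehat{\mathcal G}}\int g\,d(\hP_{\mathcal R}-\hP_f).
\]
The critic class $\widehat{\mathcal G}$ is a symmetric set of $1$-Lipschitz
functions on the ball of radius $1+\Delta$. Put
$\EG=\sup_g\inf_{\hat g\in\widehat{\mathcal G}}\norm{g-\hat g}_\infty$, the
supremum being over $1$-Lipschitz $g$ on that ball with $g(0)=0$.
Kantorovich--Rubinstein duality gives
\begin{equation}\label{eq:critic}
\max\{0,\W(\hP_f,\hP_{\mathcal R})-2\EG\}\leq\widehat\W(f)\leq\W(\hP_f,\hP_{\mathcal R}).
\end{equation}

Write $\NN(W,D)$ for the ReLU networks with $D$ hidden layers of width at most
$W$, restricted to $\X$. Let $W_0$ be a fixed integer at least as large as the
bound in Lemma~\ref{lem:net}. We study two estimators, both assumed measurable.
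\begin{itemize}
\item The \emph{fixed-size estimator} minimises $\hL$ over
$\F_\Delta\cap\NN(W,D)$ to within $\lambda/n$. Any $W\geq W_0$ and $D\geq3$ are
allowed, whether or not they depend on $n$.
\item The \emph{size-penalised estimator} minimises $\hL(f)+\lambda j/n$, to
within $\lambda/n$, over $j\geq1$ and
$f\in\widehat\F_j:=\F_\Delta\cap\NN(jW_0,j+2)$.
\end{itemize}
The first is the estimator of \citet{dm}. Our bound for it remains valid if the
Lipschitz constraint is imposed on all of $\R^d$, with $L$ large enough. For the
second, it matters that the constraint is imposed on $\X$.

\subsection{Downstream inference}

The rule $G_f$ assigns $x$ to the class whose centroid is nearest to $f(x)$. The
centroid of class $k$ is the mean of the encoded views of its $n_T(k)$ labelled
observations. Put $\Err(G_f)=\P_T\{G_f(X_T)\neq Y\}$. As in \citet{dm},
expectations are conditional on the class counts, and $m=\min_kn_T(k)\geq1$.

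\section{THEORETICAL GUARANTEES}

Appendix~\ref{app:pop} proves the population results, Appendix~\ref{app:sample}
the sample bounds and Appendix~\ref{app:lower} the lower bounds.

\subsection{Structural shift and augmentation quality}

Fix a measurable partition $\{C_S(k)\}_{k=1}^K$ of $\X$ with
$p_k=\P_S\{C_S(k)\}\geq p_{\min}>0$. Let $\P_S(k)$ be the source law conditional
on $C_S(k)$, and $\P_T(k)$ the law of $X_T$ given $Y=k$. Suppose that
\[
\max_k\W(\P_S(k),\P_T(k))\leq\epsilon_1 .
\]
The target class probabilities are arbitrary.

\begin{definition}
Let $d_\A(x,x')=\min_{A,A'\in\A}\norm{Ax-A'x'}$. The family $\A$ is a
$(\sigma,\delta)$-augmentation if each class has a core
$C_T^\circ(k)\subseteq\X_0$, of $\P_T(k)$-probability at least $\sigma$, on which
$d_\A\leq\delta$.
\end{definition}

\begin{assumption}[Augmentations]\label{as:aug}
$\A$ is a $(\sigma,\delta)$-augmentation whose elements are $Q$-Lipschitz,
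$Q\geq1$.
\end{assumption}

\begin{assumption}[Separation]\label{as:sep}
The sets $C_S(k)$ are at mutual distance at least $\rho>0$, and $Ax\in C_S(k)$
for all $x\in C_S(k)\cap\X_0$ and $A\in\A$. The encoder class has $L\geq3/\rho$.
\end{assumption}

Both follow from the hypotheses of \eqref{eq:old}. Indeed, the realizability
condition of \citet[Assumption~5]{dm} has two parts. The first asks for an
augmentation-invariant Lipschitz map that sends the $C_S(k)$ to uniformly
separated sets. This implies Assumption~\ref{as:sep} for large $L$. The second
asks for Lipschitz transports from the resulting class laws onto the reference
components. Theorems~\ref{thm:pop} and~\ref{thm:main} do not use it.

\subsection{The reference gap}

For $z=(z_1,\ldots,z_K)\in\Sp^K$, let $\nu_z$ put mass $p_k$ at $z_k$. Define
\[
\Phi(z)=\W(\nu_z,\PR),\qquad \Phi^\star=\min_z\Phi(z)\leq2,\qquad
\Gamma=\min\{\Phi(z):z_i=z_j\text{ for some }i\neq j\}-\Phi^\star .
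\]
Thus $\Gamma$ is the least extra matching cost of merging two classes. It depends
only on $\PR$ and the $p_k$, and not on any encoder.

\begin{assumption}[Reference gap]\label{as:gap}
$\Gamma\geq\gamma$ for some $\gamma\in(0,1]$.
\end{assumption}

\begin{proposition}\label{prop:gap}
\begin{enumerate}[(a)]
\item If every atom of $\PR$ has mass less than $p_{\min}$, then
Assumption~\ref{as:gap} holds with $\gamma$ depending only on $\PR$, $K$ and
$p_{\min}$.
\item If $\Phi(y)\leq b$ for points $y_k\in\Sp$ at mutual distance at least one,
then $\Phi^\star\leq b$ and $\Gamma\geq p_{\min}/2-2b$.
\end{enumerate}
\end{proposition}

Part (a) covers the uniform law on $\Sp$ and every orthogonal mixture with
$\epsilon>0$, whatever $K'$ and the weights. Part (b), with $b=2\epsilon$, covers
$K'=K$ and $\alpha_k=p_k$ for all small $\epsilon\geq0$. Assumption~\ref{as:gap}
can therefore be met by the choice of reference alone. We call
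$L,Q,M,K,d^\star,p_{\min}$ and $\gamma$ the \emph{structural constants}.

\subsection{Population guarantee}

\begin{theorem}\label{thm:pop}
Suppose Assumptions~\ref{as:aug} and~\ref{as:gap} hold. There are
$c_0,c_1,c,C>0$, depending only on the structural constants, with the following
property. If $\max\{\delta,1-\sigma,\epsilon_1,\Delta\}\leq c_0$ and
$f\in\F_\Delta$ satisfies
\begin{equation}\label{eq:adm}
\La(f)\leq c_1,\qquad \W(\P_f,\PR)\leq\Phi^\star+\gamma/4,
\end{equation}
then, averaging over the labelled sample,
\[
\E\,\Err(G_f)\leq(1+C\mathrm e^{-cm})(1-\sigma)+C\{\epsilon_1+\La(f)\}.
\]
\end{theorem}

The matching distance enters only through \eqref{eq:adm} and need not be small.
The theorem already improves \eqref{eq:old} with no change of estimator or tuning.

\begin{corollary}\label{cor:same}
Assume the hypotheses of \citet[Theorem~2]{dm}, except identifiability (their
Assumption~2) and the bound on $\epsilon_2$. For every fixed $\lambda>0$ and all
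large $n$, their estimator satisfies
\[
\E\,\Err(G_{\hat f})\leq(1+C\mathrm e^{-cm})(1-\sigma)
+\widetilde{\mathcal O}\bigl(n^{-\min\{1/(d+2),\,\alpha\}}\bigr).
\]
\end{corollary}

\begin{remark}
Exact matching is restrictive. By \eqref{eq:forced} below, it puts each reference
component within distance $\mathcal O(\delta+\epsilon_1+1-\sigma)$ of a point
mass. The hypotheses of \eqref{eq:old} send this quantity to zero, so they are
compatible with a fixed spread $\epsilon>0$ for only finitely many $n$. The next
theorem has no such restriction.
\end{remark}

\subsection{Non-asymptotic sample complexity}

\begin{theorem}[End-to-end risk bound]\label{thm:main}
Suppose Assumptions~\ref{as:aug}--\ref{as:gap} hold, and fix $\Lambda\geq1$.
There are $c_0,c,\lambda_0>0$, depending only on the structural constants, and
$C$, depending also on $d$ and $\Lambda$, such that the following hold for all
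$n,m\geq1$ whenever $\max\{\delta,1-\sigma,\epsilon_1,\Delta,\EG\}\leq c_0$.
\begin{enumerate}[(a)]
\item If $0<\lambda\leq\Lambda$ and $\lambda\Phi^\star\leq c_0$, then both
estimators satisfy
\[
\E\,\Err(G_{\hat f})\leq(1+C\mathrm e^{-cm})(1-\sigma)
+C\Bigl\{\epsilon_1+\frac1n+\lambda\Bigl(\Phi^\star+\frac1{\sqrt n}\Bigr)\Bigr\}.
\]
In particular, $\lambda=1/n$ gives \eqref{eq:new}.
\item If $0<\lambda\leq\lambda_0$, then the size-penalised estimator satisfies
\[
\E\,\Err(G_{\hat f})\leq(1+C\lambda+C\mathrm e^{-cm})(1-\sigma)
+C\Bigl(\epsilon_1+\frac1n\Bigr).
\]
\end{enumerate}
\end{theorem}

None of $\delta$, $\Delta$ and $\EG$ has to tend to zero. Part (a) therefore
applies to an encoder and a critic whose sizes do not grow with $n$.

The proof has two steps. First, comparison with an encoder that is constant on
each class gives \eqref{eq:adm} with probability $1-\mathcal O(1/n)$ and bounds
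the empirical alignment loss. This yields (a). For fixed $\lambda$ the alignment
loss need not vanish, so (b) requires a second comparison. We reflect the
outlying representations of one class towards its centre. This costs one extra
layer, and for small $\lambda$ it saves more in alignment than it loses in
matching. A minimiser can thus have almost no outlying views. The penalty serves
only to make the extra layer available at price $\lambda/n$.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Consider problems satisfying Assumptions~\ref{as:aug} and~\ref{as:sep} with
$K=M=2$, $Q=3$, $\rho=1/3$, $\delta=0$ and $p_1=p_2=1/2$.
\begin{enumerate}[(a)]
\item Fix $n$, the class counts, $\sigma\in(0,1]$ and $\epsilon_1\geq0$. Let a
procedure compute a classifier $\widehat G$ from the two samples and their
sampled views, with no other knowledge of $\A$. On some such problem,
\[
\E\,\Err(\widehat G)\geq\frac1{32}
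\min\Bigl\{(1-\sigma)+\epsilon_1+\frac1n,\ \frac1{n_T}\Bigr\}.
\]
\item Let $\PR$ be the orthogonal mixture with $K'=2$, equal weights and
$\epsilon=0$, and let $\widehat{\mathcal G}$ consist of all $1$-Lipschitz
functions. Fix $\lambda\geq8$. There are such problems, indexed by $n$, with
$\sigma=1$ and $\epsilon_1=0$, on which both estimators satisfy
$\liminf_n\sqrt n\,\E\,\Err(G_{\hat f})>0$, whatever the class counts.
\end{enumerate}
\end{theorem}

By (a), the bound \eqref{eq:new} and Theorem~\ref{thm:main}(b) are minimax
optimal up to a constant when $n_T\{(1-\sigma)+\epsilon_1+1/n\}\leq1$. In (b) we
have $\Phi^\star=0$, so Theorem~\ref{thm:main}(a) gives a matching upper bound.
On this family of problems the worst-case error of the size-penalised estimator
is $\mathcal O(1/n)$ for small fixed $\lambda$ and of exact order $n^{-1/2}$ for
large fixed $\lambda$.

\section{DISCUSSION}

For classification, the reference law need not describe the classes. It is
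enough that merging two classes raises the matching cost. A large matching weight
can be harmful, because the encoder then moves rare views to the wrong cluster to
correct sampling fluctuations in the cluster sizes.

The results have limits. They concern near-global minimisers and not the output
of gradient training, and we report no experiments. The constants $C$ and $W_0$
come from covering the input space and may be exponential in $d$. The threshold
$\lambda_0$ is not sharp. When $K'>K$ we assume the $(\sigma,\delta)$ condition
for the $K$ target classes and make no claim about recovering subclasses.
Finally, the restriction to sampled views in Theorem~\ref{thm:lower}(a) is
needed. If $\sigma=1$, $\epsilon_1=0$ and $\delta<\rho$, a learner that can
compute $d_\A$ classifies perfectly by nearest neighbours.

\appendix
\section{Population guarantee}\label{app:pop}

\subsection{Proof of Proposition~\ref{prop:gap}}

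(a) Suppose a minimiser $z$ of $\Phi$ has $z_i=z_j=y$ with $i\neq j$. An optimal
plan splits $\PR$ into measures $\mu_k$ of mass $p_k$, with
$\Phi(z)=\sum_k\int\norm{z_k-u}\,d\mu_k(u)$. Put $\mu=\mu_i+\mu_j$. Let
$\varphi:\Sp\to[0,1]$ satisfy $\int\varphi\,d\mu=p_i$. Replacing $(\mu_i,\mu_j)$
by $(\varphi\mu,(1-\varphi)\mu)$ leaves the cost unchanged. Since $z_i$ may then
be moved on its own, $y$ minimises $w\mapsto\int\norm{w-u}\varphi(u)\,d\mu(u)$
over $\Sp$.

Let $\mu'$ be the restriction of $\mu$ to $\Sp\setminus\{y\}$. Its mass exceeds
$p_i$, because $\mu\{y\}<p_j$. If $\varphi(y)=0$, dominated convergence allows us
to differentiate along $\Sp$ at $y$, which gives
\[
\int\psi\varphi\,d\mu'=0,\qquad
\psi(u)=\frac{u-\ip uy y}{\norm{u-y}},\qquad\norm{\psi(u)}\leq1 .
\]
Off $y$, first take $\varphi$ to be the constant $\varphi_0=p_i/\mu'(\Sp)\in(0,1)$.
This gives $\int\psi\,d\mu'=0$. Hence $\varphi_0+s\psi_l$ is also allowed, for
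each coordinate $l$ and small $s>0$, and it gives $\int\psi_l^2\,d\mu'=0$. So
$\mu'$ is concentrated at $-y$, and $\PR$ has an atom of mass greater than $p_i$.
This is a contradiction. By compactness, $\Gamma>0$. Since $\Gamma$ is continuous
in $(p_k)$, it is bounded below on the compact set where all $p_k\geq p_{\min}$.

(b) The open balls of radius $1/2$ about the $y_k$ are disjoint. A configuration
$z$ with at most $K-1$ distinct points misses one of them. Hence
$\W(\nu_z,\nu_y)\geq p_{\min}/2$ and $\Phi(z)\geq p_{\min}/2-b$, while
$\Phi^\star\leq b$.\qed

\subsection{Proof of Theorem~\ref{thm:pop}}

In this appendix and the next, set
\[
r=\frac\gamma{20},\quad t_0=\frac r{8\sqrt{d^\star}},\quad a=\frac{t_0}8,\quad
h=\frac a{8LQ},\quad c_1=\frac{p_{\min}a^3}{32M},\quad
\kappa=1-\sigma+\frac{\epsilon_1}h .
\]
Choose $c_0\leq\min\{c_1/2,\gamma/16\}$ so small that the hypotheses give
$L\delta,\Delta,\kappa\leq a/4$. Define the source cores
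\[
S_k=\{x\in C_S(k)\cap\X_0:\ \operatorname{dist}(x,C_T^\circ(k))<h\}.
\]
On $S_k$ we have $d_\A\leq\delta+2Qh$. Under an optimal coupling of $\P_S(k)$ and
$\P_T(k)$, Markov's inequality gives
\begin{equation}\label{eq:couple}
\P\{X_T\in C_T^\circ(k),\ \norm{X_S-X_T}<h\}\geq1-\kappa .
\end{equation}
In particular, $\P_S(S_k)\geq(1-\kappa)p_k$.

\begin{lemma}\label{lem:anchor}
If $f\in\F_\Delta$ satisfies \eqref{eq:adm}, there are $z_1,\ldots,z_K\in\Sp$
such that:
\begin{enumerate}[(a)]
\item every $x\in S_k$ has an \emph{anchor} $A_x\in\A$ with
$\norm{f(A_xx)-z_k}\leq a$;
\item $\norm{z_i-z_j}\geq10r$ for $i\neq j$;
\item $B(f):=\sum_k\P_S\{X\in S_k,\ \max_A\norm{f(AX)-z_k}>r\}\leq4M\La(f)/r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V(x)$ be the diameter of $\{f(Ax):A\in\A\}$ and $\bar f(x)=\E_Af(Ax)$.
Keeping only two views that attain the diameter,
\[
\E_{A_1,A_2}\norm{f(A_1x)-f(A_2x)}^2=2\E_A\norm{f(Ax)-\bar f(x)}^2\geq V(x)^2/M .
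\]
Thus $\E V(X)^2\leq M\La(f)$. As $\P_S(S_k)\geq p_{\min}/2$, some $x_k\in S_k$ has
$V(x_k)^2\leq2Mc_1/p_{\min}\leq a^2/16$. Put $z_k=f(x_k)/\norm{f(x_k)}$. For
$x\in S_k$, choose $A_x$ and $A'$ attaining $d_\A(x,x_k)$. Then
\[
\norm{f(A_xx)-z_k}\leq L(\delta+2Qh)+V(x_k)+\Delta\leq a,
\]
which is (a).

Every encoded view of $x\in S_k$ is therefore within $a+V(x)$ of $z_k$. Since
$a\leq r/2$, we have $B(f)\leq\P_S\{V(X)>r/2\}$, and Markov's inequality gives
(c). Next, couple $f(AX)$ with $z_k$ when $X\in C_S(k)$. This gives
$\W(\P_f,\nu_z)\leq a+\E V(X)+3\kappa\leq2a$, so
$\Phi(z)\leq\Phi^\star+\gamma/2$. Moving $z_i$ to $z_j$ changes $\Phi$ by at most
$\norm{z_i-z_j}$ and leads to a value of at least $\Phi^\star+\gamma$. This
proves (b).
\end{proof}

\begin{lemma}\label{lem:probe}
If $f\in\F_\Delta$ satisfies \eqref{eq:adm}, then, averaging over the labelled
sample,
\[
\E\,\Err(G_f)\leq(1+C\mathrm e^{-cm})(1-\sigma)+C\{\epsilon_1+B(f)\}.
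\]
\end{lemma}

\begin{proof}
Put $c=r/3$ and $q=\kappa+B(f)/p_{\min}$. Lemma~\ref{lem:anchor}(c) gives
$q\leq a/2\leq c/\mathrm e^2$. Call a target point of class $k$ \emph{good} if all
its encoded views are within $2r$ of $z_k$, and \emph{bad} otherwise. On the
event in \eqref{eq:couple}, $X_S\in S_k$, and corresponding encoded views of
$X_S$ and $X_T$ differ by at most $LQh\leq r$. Hence, in each class, a point is
bad with probability at most $q$.

Let $s=\lceil cn_T(k)\rceil\geq1$. At least $s$ labelled points of class $k$ are
bad with probability at most
\[
\binom{n_T(k)}sq^s\leq(\mathrm eq/c)^s\leq(\mathrm eq/c)\,\mathrm e^{-(s-1)}
\leq(\mathrm e^2/c)\,q\,\mathrm e^{-cm}.
\]
If this happens in no class, each centroid is at distance less than $2r+3c=3r$
from its $z_k$. The representation of a good test point is then closer than $5r$
to its own centroid and, by Lemma~\ref{lem:anchor}(b), farther than $5r$ from all
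others. Therefore $\E\,\Err(G_f)\leq q\{1+K(\mathrm e^2/c)\mathrm e^{-cm}\}$.
\end{proof}

Theorem~\ref{thm:pop} follows from Lemmas~\ref{lem:anchor}(c)
and~\ref{lem:probe}.

\subsection{Proof of Corollary~\ref{cor:same}}

The retained hypotheses include Assumption~\ref{as:aug}, $\sigma\to1$,
$\delta\to0$, $\Delta\to0$, $\epsilon_1\lesssim n^{-\alpha}$, $K'=K$ and
$\alpha_k=p_k$. The encoder and critic have depth times width of order
$n^{d/(2d+4)}$. We quote two facts from \citet[Appendices B.1--B.5]{dm}, whose
proofs use neither identifiability nor $\epsilon_2$. First, realizability yields
an augmentation-invariant $f^\star\in\F_0$ that pushes each $\P_S(k)$ to the
$k$th reference component $\PR(k)$. Secondly,
$\E\Ls(\hat f)=\widetilde{\mathcal O}(n^{-1/(d+2)})$.

Let $y_k$ be the value of $f^\star$ at some point of $C_T^\circ(k)$. By
invariance, $f^\star$ is within $L\delta$ of $y_k$ on that core. Hence
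\begin{equation}\label{eq:forced}
\E_{Z\sim\PR(k)}\norm{Z-y_k}\leq b:=L\epsilon_1+L\delta+2(1-\sigma)\longrightarrow0 .
\end{equation}
By symmetry, the mean of $\PR(k)$ is a multiple of $\mathbf c_k$, and it lies
within $b$ of the unit vector $y_k$. So
$\norm{y_i-y_j}\geq\sqrt2(1-b)-2b\geq1$ for large $n$, and
Proposition~\ref{prop:gap}(b) gives $\Gamma\geq\gamma:=p_{\min}/4$.
Theorem~\ref{thm:pop} applies when $\Ls(\hat f)\leq\min\{c_1,\lambda\gamma/4\}$.
The complementary event has probability $\mathcal O\{\E\Ls(\hat f)\}$ by Markov's
inequality. Taking expectations completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:sample}

Write $s_+=\max(s,0)$, $s_-=(-s)_+$, and $\1_k$ for the indicator of
$x\in C_S(k)$.

\subsection{Comparison networks}

\begin{lemma}\label{lem:net}
Let $W_0\geq2d\lceil2d/\rho\rceil^d+2d^\star+1$.
\begin{enumerate}[(a)]
\item Every map $\X\to\Sp$ that is constant on each $C_S(k)$ belongs to
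$\widehat\F_1$.
\item If $f\in\widehat\F_j$, $v\in\Sp$ and $1\leq k\leq K$, then the \emph{fold}
$f'=f-2\,\1_k\ip vf_+v$ belongs to $\widehat\F_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $[0,1]^d$ into $\lceil2d/\rho\rceil^d$ equal cubes. Each has
$\ell_1$-diameter at most $\rho/2$ and so meets at most one class. Choose a point
$y_{kl}\in C_S(k)$ in each cube that meets $C_S(k)$, and set
\[
\beta_k(x)=\Bigl(1-\sum_l\bigl(2-2\norm{x-y_{kl}}_1/\rho\bigr)_+\Bigr)_+ .
\]
Then $\beta_k=1-\1_k$ on $\X$. Three hidden layers of width $W_0$ compute all the
$\beta_k$. The map in (a) has the form $\sum_k(1-\beta_k)z_k$ and is
$(2/\rho)$-Lipschitz on $\X$.

For (b), note that $f'=f-2(\ip vf-2\beta_k)_+v$ on $\X$. Compute $\beta_k$ in
parallel with $f$ and carry it forward. One more hidden layer holds $f_+$, $f_-$
and $(\ip vf-2\beta_k)_+$. Thus $f'\in\NN((j+1)W_0,j+3)$. The map
$w\mapsto w-2\ip vw_+v$ preserves norms and is $1$-Lipschitz. So $f'$ satisfies
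the norm constraint and is $L$-Lipschitz within each class. Between classes its
difference quotients are at most $2(1+\Delta)/\rho\leq L$.
\end{proof}

Let $z^\star$ minimise $\Phi$, and let $f^\circ$ equal $z_k^\star$ on $C_S(k)$.
Assumption~\ref{as:sep} gives $\hLa(f^\circ)=0$ and
$\P_{f^\circ}=\nu_{z^\star}$. Networks can be padded with identity layers, and
the penalty is smallest at $j=1$. Hence both estimators satisfy
\begin{equation}\label{eq:basic}
\hLa(\hat f)+\lambda\widehat\W(\hat f)\leq
\lambda\{\W(\hP_{f^\circ},\hP_{\mathcal R})+1/n\}.
\end{equation}
The same comparison shows that the size-penalised estimator selects $j\leq2n+2$.

\subsection{The stochastic error}

Let $P$ be the law of $\omega=(X,A_1,A_2)$ with $X\sim\P_S$, and let $P_n$ be its
empirical law. For $0<\eta\leq1$, partition $\X_0\times\A^2$ according to the
pair $(A_1,A_2)$, the class of $x$, and a grid of cubes of diameter at most
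$\eta/(2LQ)$. There are at most $N(\eta)=KM^2(4LQ\sqrt d/\eta)^d$ cells. Within a
cell, $f(A_ix)$ varies by at most $\eta/2$ for every $f\in\F_\Delta$. Summing
over cells $J$ of positive probability, define
\[
\chi^2(\eta)=\sum_J\frac{\{P_n(J)-P(J)\}^2}{P(J)},\qquad\text{so that}\qquad
\E\chi^2(\eta)\leq\frac{N(\eta)}n .
\]

\begin{lemma}\label{lem:chi}
Almost surely, the following hold for all measurable $\varphi$ with values in
$[0,H]$.
\begin{enumerate}[(a)]
\item If $\varphi$ varies by at most $b$ on each cell, then
$|P\varphi-P_n\varphi|\leq b+H\chi(\eta)$.
\item If $\varphi(\omega)\leq\psi(\omega')$ whenever $\omega$ and $\omega'$ share
a cell, then
\[
P\varphi\leq2P_n\psi+H\chi^2(\eta),\qquad P_n\varphi\leq2P\psi+H\chi^2(\eta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare $\varphi$ with its infimum on each cell and use
$\sum_J|P_n(J)-P(J)|\leq\chi(\eta)$. For (b), all $p>0$ and $\hat p\geq0$ satisfy
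$p\leq2\hat p+(\hat p-p)^2/p$ and $\hat p\leq2p+(\hat p-p)^2/p$. Apply these to
each cell $J$, multiply by $\sup_J\varphi\leq\min\{H,\inf_J\psi\}$, and sum.
\end{proof}

\begin{lemma}\label{lem:event}
If $\lambda\leq\Lambda$ and $\lambda\Phi^\star\leq c_0$, then either estimator
satisfies \eqref{eq:adm} on an event $\mathcal E$ with $\P(\mathcal E^c)\leq C/n$.
\end{lemma}

\begin{proof}
Put $\zeta=\min\{c_1/(10\Lambda+24),\gamma/72\}$. By enlarging $C$ we may assume
$n\geq1/\zeta$. Let $\mathcal E$ be the event that $\chi(\zeta)\leq\zeta$ and
$\W(\hP_{\mathcal R},\PR)\leq\zeta$. By Markov's inequality, the first condition
fails with probability $\mathcal O(1/n)$. So does the second, by the argument of
Lemma~\ref{lem:chi}(a) for a partition of $\Sp$ into sets of diameter at most
$\zeta/2$.

Let $f\in\F_\Delta$. The function $\norm{f(A_1x)-f(A_2x)}^2$ is at most $25/4$ and
varies by at most $5\zeta$ on a cell. For $1$-Lipschitz $g$, the function
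$\{g(f(A_1x))+g(f(A_2x))\}/2$ has range of length at most $5/2$ and varies by at
most $\zeta/2$ on a cell. On $\mathcal E$, Lemma~\ref{lem:chi}(a) therefore gives
\[
|\La(f)-\hLa(f)|\leq12\zeta,\qquad \W(\P_f,\hP_f)\leq3\zeta .
\]
The right side of \eqref{eq:basic} is then at most $\lambda(\Phi^\star+5\zeta)$.
Using \eqref{eq:critic},
\[
\La(\hat f)\leq\lambda\Phi^\star+(5\Lambda+12)\zeta\leq c_1,\qquad
\W(\P_{\hat f},\PR)\leq\Phi^\star+9\zeta+2\EG\leq\Phi^\star+\gamma/4 .\qedhere
\]
\end{proof}

The labelled sample is independent of $\hat f$ and $\mathcal E$. By
Lemmas~\ref{lem:probe} and~\ref{lem:event}, it remains to bound $B(\hat f)$ on
$\mathcal E$.

\subsection{Proof of part (a)}

Let $u(\omega)=\norm{\hat f(A_1x)-\hat f(A_2x)}$. Suppose $x\in S_k$ has an
encoded view farther than $r$ from $z_k$. Pairing that view with the anchor gives
$u>r-a\geq3r/4$. Lemma~\ref{lem:chi}(b) with $\eta=r/4$ yields, on $\mathcal E$,
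\[
\frac{B(\hat f)}{M^2}\leq P(u>3r/4)\leq2P_n(u>r/2)+\chi^2(r/4)
\leq\frac8{r^2}\hLa(\hat f)+\chi^2(r/4).
\]
By \eqref{eq:basic}, it suffices to show that
$\E\W(\hP_{f^\circ},\hP_{\mathcal R})\leq\Phi^\star+2\sqrt{K/n}$. Couple each
reference draw optimally with a draw from $\nu_{z^\star}$. This moves
$\hP_{\mathcal R}$, at expected cost $\Phi^\star$, to a measure with weights
$\hat q_k$ on the $z_k^\star$. The measure $\hP_{f^\circ}$ has weights $\hat p_k$
on the same points. Both weight vectors are multinomial frequencies with mean
$(p_k)$. The expected distance between the two measures is thus at most
$\E\sum_k|\hat p_k-\hat q_k|\leq2\sqrt{K/n}$.

For $\lambda=1/n$, the condition $\lambda\Phi^\star\leq c_0$ holds once
$n\geq2/c_0$. For smaller $n$, \eqref{eq:new} is trivial after enlarging $C$.\qed

\subsection{Proof of part (b)}

Put $C_1=120d^\star M/t_0$ and $\lambda_0=\min\{c_0/2,1/(12C_1)\}$, so that
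Lemma~\ref{lem:event} applies. We work on $\mathcal E$ and fix a class $k$, with
$z_k$ given by Lemma~\ref{lem:anchor} for $\hat f$. Let $\mathcal B$ consist of an
orthonormal basis of $z_k^\perp$ and its negatives. Define
\[
U_t(w)=\max_{e\in\mathcal B}\ip{e-tz_k}w .
\]
The set $\{U_t\leq0\}$ is a narrow polyhedral cone around $z_k$.

\begin{lemma}\label{lem:cone}
Let $|\norm w-1|\leq\Delta$.
\begin{enumerate}[(a)]
\item If $0<\eta\leq t_0/32$ and $t_0/2\leq t'=t-8\eta<t\leq t_0$, then
$(U_t(w)+\eta)_+\leq3(U_{t'}(w)-\eta)_+$.
\item If $\norm{w-z_k}>r$, then $U_{t_0}(w)\geq t_0/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w_0z_k+w_\perp$ and
$b=\max_{e\in\mathcal B}\ip ew\geq\norm{w_\perp}/\sqrt{d^\star}$. Then
$U_t(w)=b-tw_0$. We first claim that
\begin{equation}\label{eq:far}
w_0<1/4\quad\Longrightarrow\quad U_t(w)\geq t/4\qquad(0<t\leq t_0).
\end{equation}
This is clear if $w_0\leq-1/4$. If $|w_0|<1/4$, then $\norm{w_\perp}^2\geq1/2$, so
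$b\geq1/(2\sqrt{d^\star})\geq t/2$, and the claim follows.

(a) If $w_0\geq1/4$, then $U_t+\eta\leq U_{t'}-\eta$. Otherwise \eqref{eq:far}
gives $U_{t'}\geq t_0/8\geq4\eta$. Also $U_t\leq(t/t')U_{t'}\leq2U_{t'}$, as
$b\geq0$. Hence $U_t+\eta\leq\frac94U_{t'}\leq3(U_{t'}-\eta)$.

(b) Suppose $U_{t_0}(w)<t_0/4$. Then $w_0\geq1/4$ by \eqref{eq:far}, and
$b\leq2t_0$, so $\norm{w_\perp}\leq r/4$. Since
$|w_0-1|\leq\norm{w_\perp}+\Delta$, we obtain $\norm{w-z_k}\leq r/2+\Delta\leq r$.
\end{proof}

\noindent\emph{Step 1 (Comparison with a fold).}
Let $v\in\Sp$, let $f'$ be the corresponding fold of $\hat f$, and put
$s_i(\omega)=\ip v{\hat f(A_ix)}$. By Lemma~\ref{lem:net}(b) and near-minimality,
$\hL(\hat f)\leq\hL(f')+2\lambda/n$.

By Assumption~\ref{as:sep}, the fold acts on both views of $x$ if $x\in C_S(k)$,
and on neither otherwise. It replaces $s_i$ by $-|s_i|$ and leaves the orthogonal
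coordinates fixed. The squared distance between the two views therefore falls by
\[
\1_k\{(s_1-s_2)^2-(|s_1|-|s_2|)^2\}=4\psi,\qquad
\psi:=\1_k\{(s_1)_+(s_2)_-+(s_2)_+(s_1)_-\}.
\]
Each view has weight $1/(2n)$ and moves by $2\,\1_k(s_i)_+$. The critics are
$1$-Lipschitz, so $\widehat\W$ rises by at most $P_n\vartheta$, where
$\vartheta:=\1_k\{(s_1)_++(s_2)_+\}$. Hence
$4P_n\psi\leq\lambda P_n\vartheta+2\lambda/n$. Now $\psi$ is homogeneous of degree
two in $v$ and $\vartheta$ of degree one. It follows that
\begin{equation}\label{eq:fold}
2P_n\psi\leq\lambda P_n\vartheta+4\lambda/n\qquad
\text{for every $v$ with }1\leq\norm v\leq2 .
\end{equation}

\noindent\emph{Step 2 (Passage to the population).}
Take $v=e-tz_k$ with $e\in\mathcal B$ and $t\in[t_0/2,t_0]$, and let
$0<\eta\leq t_0/32$. Then $|s_i|\leq5/2$, and $s_i$ varies by at most $\eta$ on
each cell of the partition at scale $\eta$. Put
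\[
\varphi=\1_k\{(s_1-\eta)_+(-s_2-\eta)_++(s_2-\eta)_+(-s_1-\eta)_+\}.
\]
Lemma~\ref{lem:chi}(b) holds for all functions simultaneously, so it applies
although $v$ and $\hat f$ depend on the data. It gives
\[
P\varphi\leq2P_n\psi+9\chi^2(\eta),\qquad
P_n\vartheta\leq4P[\1_k(s_1+\eta)_+]+6\chi^2(\eta).
\]
For $x\in S_k$, the anchor satisfies
$\ip v{\hat f(A_xx)}\leq-t+2a\leq-t_0/4$. Given $x$ and one view, the other view
is the anchor with probability at least $1/M$. Consequently
$P\varphi\geq\frac{t_0}{4M}P[\1_{S_k}(s_1-\eta)_+]$. Combining these bounds with
\eqref{eq:fold} and $\lambda\leq1$,
\[
\frac{t_0}{4M}P[\1_{S_k}(s_1-\eta)_+]\leq
4\lambda P[\1_k(s_1+\eta)_+]+15\chi^2(\eta)+4/n .
\]
Write $U_t$ for $U_t(\hat f(A_1x))$, which is the maximum of $s_1$ over the fewer
than $2d^\star$ choices of $e$. Sum over these choices. Since $U_t+\eta\leq3$ and
$\P_S\{C_S(k)\setminus S_k\}\leq\kappa$,
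\begin{equation}\label{eq:level}
P[\1_{S_k}(U_t-\eta)_+]\leq
C_1\bigl\{\lambda P[\1_{S_k}(U_t+\eta)_+]+3\lambda\kappa+\chi^2(\eta)+1/n\bigr\}.
\end{equation}

\noindent\emph{Step 3 (Iteration over levels).}
For $l\geq0$, define
\[
\eta_l=\frac{t_0}{32}(1-2^{-1/d})\,2^{-l/d},\qquad t_{l+1}=t_l-8\eta_l,\qquad
I_l=P[\1_{S_k}(U_{t_l}-\eta_l)_+].
\]
Since $\sum_l8\eta_l=t_0/4$, every $t_l$ lies in $[t_0/2,t_0]$.
Lemma~\ref{lem:cone}(a) and $\eta_{l+1}\leq\eta_l$ give
$P[\1_{S_k}(U_{t_l}+\eta_l)_+]\leq3I_{l+1}$. As $3C_1\lambda\leq1/4$,
\eqref{eq:level} becomes
\[
I_l\leq\tfrac14I_{l+1}+C_1\{3\lambda\kappa+\chi^2(\eta_l)+1/n\}.
\]
The $I_l$ are bounded, so iterating gives
\[
I_0\leq C_1(4\lambda\kappa+2/n+\Xi),\qquad
\Xi:=\sum_{l\geq0}4^{-l}\chi^2(\eta_l).
\]
Moreover $N(\eta_l)=2^lN(\eta_0)$, and hence $\E\,\Xi\leq2N(\eta_0)/n$.

\medskip\noindent\emph{Step 4 (Conclusion).}
By Lemma~\ref{lem:cone}(b), an encoded view farther than $r$ from $z_k$ has
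$U_{t_0}-\eta_0\geq t_0/8$. Each view has probability at least $1/M$, so class $k$
contributes at most $8MI_0/t_0$ to $B(\hat f)$. Summing over $k$ gives
$B(\hat f)\leq C(\lambda\kappa+1/n+\Xi)$ on $\mathcal E$. Insert this in
Lemma~\ref{lem:probe}, recall that $\kappa=1-\sigma+\epsilon_1/h$, take
expectations and add $\P(\mathcal E^c)$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $d=1$; further coordinates can be set to zero. Let $u_1=0$, $u_2=1$,
$u_3=1/3$ and $u_4=2/3$. Any map from these points to $[0,1]$ extends by linear
interpolation to a $3$-Lipschitz map. In both domains the two classes have
probability $1/2$, and $u_k$ belongs to class $k$ for $k=1,2$. We call $u_3$ and
$u_4$ \emph{rare}.

\subsection{Proof of part (a)}

Consider two hypotheses. Under the first, $u_3$ is in class $1$ and $u_4$ in
class $2$; under the second they are exchanged. Within each class, the rare point
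has conditional mass $s$ in the source and $t$ in the target. For any fixed
classifier, the errors under the two hypotheses sum to at least $t$.

First let $\A$ consist of the identity and the map that sends all of class $k$ to
$u_k$. This is a $(1,0)$-augmentation. Take
\[
t=\min\Bigl\{\epsilon_1+\frac1{2n},\frac1{2n_T}\Bigr\},\qquad
s=\min\Bigl\{t,\frac1{2n}\Bigr\}.
\]
The shift is at most $t-s\leq\epsilon_1$. With probability
$(1-s)^n(1-t)^{n_T}\geq1/4$, neither sample contains a rare point. Given this
event, the data have the same law under both hypotheses. One of the two risks is
therefore at least $t/8\geq\frac1{16}\min\{\epsilon_1+1/n,1/n_T\}$.

Next let $\A$ contain only the identity, and take
$s=t=\min\{1-\sigma,1/(2n_T)\}$. The cores $\{u_1\}$ and $\{u_2\}$ make this a
$(\sigma,0)$-augmentation, and there is no shift. The source law is the same
under both hypotheses. The labelled sample contains no rare point with
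probability at least $1/2$. One of the two risks is thus at least
$t/4\geq\frac18\min\{1-\sigma,1/n_T\}$. The larger of the two lower bounds implies
the claim.\qed

\subsection{Proof of part (b)}

Let $\X=\{u_1,u_2,u_3\}$, with $u_3$ in class $1$ and of conditional mass
$n^{-1/2}$ in both domains. Let $\A$ consist of the identity and the map that
sends class $k$ to $u_k$. Write $w_i$ for the frequency of $u_i$ among the $2n$
source views, and $\hat\alpha_l$ for that of $\mathbf c_l$ among the reference
draws.

We have $\sqrt n\,w_3\to1/4$ in probability. The variables
$\sqrt n(w_1+w_3-1/2)$ and $\sqrt n(\hat\alpha_1-1/2)$ are independent and
asymptotically $\mathcal N(0,1/4)$. For large $n$, the event
\[
w_1\geq\max\{\hat\alpha_1,\hat\alpha_2\},\qquad w_3\geq\frac1{8\sqrt n},\qquad
\max\{|w_1-\tfrac12|,|w_2-\tfrac12|,|\hat\alpha_1-\tfrac12|\}\leq n^{-1/3}
\]
therefore has probability bounded away from zero. We work on this event.

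Put $y_i=\hat f(u_i)$, and let an optimal plan send mass $\pi_{il}$ from $y_i$ to
$\mathbf c_l$. Label the two atoms so that $\pi_{11}\geq\pi_{12}$. Set
$\tau_1=\norm{y_1-\mathbf c_1}$, and $\tau_i=\norm{y_i-\mathbf c_2}$ for $i=2,3$.
Then
\[
\pi_{12}=w_1-\hat\alpha_1+\pi_{21}+\pi_{31},\qquad
\norm{y_1-\mathbf c_2}\geq\sqrt2-\tau_1,\qquad
\sqrt2+\norm{y_i-\mathbf c_1}\geq\tau_i\quad(i=2,3).
\]
Substituting these into the cost of the plan gives
\[
\widehat\W(\hat f)\geq\sqrt2(w_1-\hat\alpha_1)+w_2\tau_2+w_3\tau_3 .
\]
Compare $\hat f$ with the encoder
$(u_1,u_2,u_3)\mapsto(\mathbf c_1,\mathbf c_2,\mathbf c_2)$. It belongs to
$\widehat\F_1$, by the construction in Lemma~\ref{lem:net}(a) applied to the three
singletons. Its matching cost is $\sqrt2(w_1-\hat\alpha_1)$ and its empirical
alignment loss is at most $4w_3$. For either estimator, it follows that
\[
\widehat\W(\hat f)\leq\sqrt2(w_1-\hat\alpha_1)+4w_3/\lambda+1/n .
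\]
The last two displays and $\lambda\geq8$ give $\tau_3\leq1/2+o(1)$, $\tau_2=o(1)$
and $\widehat\W(\hat f)=o(1)$. Since $\hat\alpha_1\to1/2$, some $y_i$ is within
$o(1)$ of $\mathbf c_1$. It is neither $y_2$ nor $y_3$, so $\tau_1=o(1)$.

The centroid of class $2$ is $y_2$. That of class $1$ is
$(1-\theta)y_1+\theta y_3$, where $\theta$ is the frequency of $u_3$ among the
labelled views of class $1$. By Markov's inequality, $\theta\leq1/4$ with
probability at least $1-2n^{-1/2}$, independently of the source sample. In that
case the distance from $y_3$ to its own centroid is at least
$\frac34(\sqrt2-\frac12)-o(1)>0.68-o(1)$, whereas
$\norm{y_3-y_2}\leq1/2+o(1)$. So $u_3$, which has target mass $n^{-1/2}/2$, is
misclassified with probability bounded away from zero.\qed

\end{document}
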